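# Finite sample exactness of Generalized Fiducial Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Generalized Fiducial Distribution (GFD) changes when the data are transformed, and its quantiles are usually only approximate confidence limits. We show that, in one parameter models with monotone likelihood ratio, the first defect controls the second. For independent observations, the largest fiducial quantile over all coordinatewise transformations is a valid upper confidence limit at every sample size. It is the maximum of $n$ explicit posterior quantiles, and the observations may be discrete, censored, non-regular or non-identically distributed. In smooth models we then let a quantile select the transformation from which it is computed. At each level this fixed point problem has exactly one solution. The solutions form an exact confidence distribution lying between the extreme GFDs. No sufficient statistic, ancillary statistic or group structure is needed, and both constructions are asymptotically efficient for regular iid samples. Examples include Basu's correlation model and unbalanced variance components.

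## 1 Introduction

Fisher [9] introduced the fiducial distribution for a single continuous statistic, where it is unique and its quantiles are exact confidence limits. He later proposed to use it as a prior for further observations [10]. Lindley [15] showed that the result generally depends on the order in which the data are used. This has remained a standard objection to fiducial inference; see Dawid [6].

Generalized Fiducial Inference [12, 13] accepts non-uniqueness and judges a distribution by its frequentist behavior. Its general guarantees are asymptotic [2, 12]. General finite sample results rely on a reduction to one dimension by sufficiency or ancillarity, or on a group structure [21, 25, 26].

Pal Majumder and Hannig [21] proposed to exploit the non-uniqueness. They asked for an ideal transformation of the data, one whose GFD has correct coverage. Regarding exactness as usually unattainable, they expanded the coverage in powers of $n^{-1/2}$ and chose transformations to cancel the leading terms. This parallels the theory of matching priors begun by Welch and Peers [27] and its data dependent versions [11, 20].

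There are other routes to finite sample validity. Inferential models [4, 18] and the recent proposal of Raner [22] calibrate against the distribution of an auxiliary variable or a statistic. Müller and Norets [19] and Duanmu, Roy and Smith [7] prove the existence of priors, on finite or compact parameter spaces, that are tuned to one level and one type of credible set. These results do not say whether the unadjusted quantiles of GFDs carry a guarantee. That is the subject of this article.

Let $\Theta=(\theta_-,\theta_+)$ be an open interval. Let the data have density $f(x,\theta)$ and data generating equation (DGE) $X_i=G_i(U,\theta)$, increasing in $\theta$. Suppose that $\partial_\theta G_i=v_i(X_i,\theta)$. For independent observations generated by inverting their distribution functions, $v_i=-\partial_\theta F_i/f_i$.

After an increasing transformation $T_i$ of each coordinate, the GFD based on the $L_\infty$ norm is [12, 21]
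$$
Q_w(d\theta\mid x)\ \propto\ f(x,\theta)\sum_i w_i\,v_i(x_i,\theta)\,d\theta,\qquad w_i=T_i'(x_i). \tag{1.1}
$$
We take (1.1) as the definition of $Q_w$ for every nonzero vector $w\ge0$.

### 1.1 The Fiducial Envelope

Put $N_i(x,d\theta)=f(x,\theta)v_i(x_i,\theta)\,d\theta$, and let $Q_i(\cdot\mid x)$ be its normalization. The distributions (1.1) are precisely the mixtures of the $Q_i$. For independent observations,
$$
N_i(x,d\theta)=\prod_{k\ne i}f_k(x_k,\theta)\ \{-d_\theta F_i(x_i,\theta)\}. \tag{1.2}
$$
Thus $Q_i$ is the posterior that uses Fisher's fiducial distribution from $x_i$ as a prior for the other observations. The extreme GFDs are Lindley's conflicting answers.

For $\alpha\in(0,1)$ define
$$
q_{i,\alpha}(x)=\inf\{\theta:Q_i((\theta,\theta_+)\mid x)\le\alpha\},\qquad
\underline q_\alpha=\min_i q_{i,\alpha},\qquad \overline q_\alpha=\max_i q_{i,\alpha}.
$$
We call $[\underline q_\alpha,\overline q_\alpha]$ the *fiducial envelope*. It contains the $(1-\alpha)$-th quantile of every $Q_w$.

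Section 2 shows that the two ends of the envelope bracket the nominal coverage. Section 3 finds a canonical exact limit inside it and bounds its width. Sections 4 and 5 treat examples.

## 2 Is the Fiducial Distribution Exact up to Its Non-uniqueness?

Formula (1.2) makes sense without smoothness, and in this section it is the definition of $N_i$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

**Assumption 2.1.** The variables $X_1,\dots,X_n$ are independent. Each $X_i$ takes values in a Borel set $\mathcal X_i\subset\mathbb R$ and has a jointly measurable density $f_i(t,\theta)$ with respect to a $\sigma$-finite measure $\mu_i$. Moreover:

(a) $f_i(t,\theta')f_i(t',\theta)\le f_i(t,\theta)f_i(t',\theta')$ whenever $t\le t'$ and $\theta\le\theta'$.

(b) If $t\in\mathcal X_i$ is not the largest point of $\mathcal X_i$, then $F_i(t,\theta)=P_\theta(X_i\le t)$ is continuous in $\theta$ and tends to $0$ as $\theta\uparrow\theta_+$.

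Part (a) is the monotone likelihood ratio (MLR) property. It makes $F_i(t,\cdot)$ non-increasing, so $N_i$ is a nonnegative measure.

Indices with $N_i(x,\cdot)=0$ are omitted from the envelope. If all the $N_i$ vanish, or one has infinite mass, we set $\underline q_\alpha=\theta_-$ and $\overline q_\alpha=\theta_+$. Infinite mass has probability zero, because the integral of $N_i(x,\Theta)$ over the coordinates other than $i$ is at most one.

**Theorem 2.2.** *Under Assumption 2.1, for every $n$, $\theta_0\in\Theta$ and $\alpha\in(0,1)$,*
$$
P_{\theta_0}\big[\overline q_\alpha(X)\le\theta_0\big]\le\alpha. \tag{2.1}
$$
*Suppose also that the observations have continuous distributions and that the reflected model $(-X,-\theta)$ satisfies Assumption 2.1. Then*
$$
P_{\theta_0}\big[\overline q_\alpha(X)\le\theta_0\big]\ \le\ \alpha\ \le\ P_{\theta_0}\big[\underline q_\alpha(X)\le\theta_0\big]. \tag{2.2}
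$$
*In particular, the smallest interval containing all the equal tailed $(1-\alpha)$ fiducial intervals has coverage at least $1-\alpha$.*

*Proof.* Write $N_i^+(x)=N_i(x,(\theta_0,\theta_+))$ and $N_i^-(x)=N_i(x,(\theta_-,\theta_0])$. Let
$$A=\{x:\overline q_\alpha(x)\le\theta_0,\ f(x,\theta_0)>0\}.$$
Every $x\in A$ satisfies
$$
(1-\alpha)N_i^+(x)\le\alpha N_i^-(x) \tag{2.3}
$$
for all $i$. Since some $N_i(x,\cdot)$ is nonzero, some $x_i$ is not the largest point of $\mathcal X_i$. Hence $P_\theta(X\le x)\to0$ as $\theta\uparrow\theta_+$.

*Step 1. If $x\in A$, $y\le x$ and $y_i=x_i$, then the $i$-th inequality (2.3) holds at $y$.*

Let $\ell_x(\theta)=\prod_{k\ne i}f_k(x_k,\theta)$ and $c=\ell_y(\theta_0)/\ell_x(\theta_0)$. By MLR, $\ell_y\le c\,\ell_x$ to the right of $\theta_0$, and $\ell_y\ge c\,\ell_x$ to the left. The factor $-d_\theta F_i$ in (1.2) is the same at $x$ and $y$. Therefore
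$$(1-\alpha)N_i^+(y)\le c(1-\alpha)N_i^+(x)\le c\,\alpha N_i^-(x)\le\alpha N_i^-(y).$$

*Step 2. If $x^1,\dots,x^m\in A$ and $B=\bigcup_j\{y:y\le x^j\}$, then $P_{\theta_0}(B)\le\alpha$.*

Fix the coordinates $y_{-i}$ other than the $i$-th. The corresponding section of $B$ is either empty or equal to $\{y_i\le t_i(y_{-i})\}$, where
$$t_i(y_{-i})=\max\{x_i^j:x^j_{-i}\ge y_{-i}\}.$$
The set $B$ is a finite disjoint union of boxes. The probability of each box is a product of continuous functions of $\theta$ of bounded variation. The product rule, summed over the boxes, gives
$$
d_\theta P_\theta(B)=\sum_i\sum_t P_\theta\big[t_i(X_{-i})=t\big]\,d_\theta F_i(t,\theta).
$$
By Tonelli's theorem, for $a<b$,
$$
P_a(B)-P_b(B)=\sum_i\int N_i\big((t_i(y_{-i}),y_{-i}),(a,b]\big)\,\mu_{-i}(dy_{-i}), \tag{2.4}
$$
where the integral is over the nonempty sections.

Step 1 applies to each point $(t_i(y_{-i}),y_{-i})$. Use (2.4) on both sides of $\theta_0$, and recall that $P_\theta(B)\to0$ as $\theta\uparrow\theta_+$. We obtain
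$$
(1-\alpha)P_{\theta_0}(B)\le\alpha\Big(\lim_{\theta\downarrow\theta_-}P_\theta(B)-P_{\theta_0}(B)\Big)\le\alpha\big(1-P_{\theta_0}(B)\big),
$$
which is the claim.

*Step 3. Countably many such orthants cover almost all of $A$.*

Under $\theta_0$ write $X=g(U)$, where $U$ is uniform on $(0,1)^n$ and $g$ applies the quantile functions coordinatewise. Let $\{u^j\}$ be a countable dense subset of $\tilde A=g^{-1}(A)$.

If $u$ and $u+s\mathbf 1$ lie in $\tilde A$ for some $s>0$, then $u\le u^j$ for some $j$. So the Borel set $\tilde A\setminus\bigcup_j\{u\le u^j\}$ meets each line parallel to $\mathbf 1$ at most once, and is null. By Step 2,
$$P_{\theta_0}(A)\le\lim_m P_{\theta_0}\Big(\bigcup_{j\le m}\{X\le g(u^j)\}\Big)\le\alpha.$$
This proves (2.1).

For continuous observations $P_\theta(X_i\ge t)=1-F_i(t,\theta)$, so the reflected model has the reflected distributions $Q_i$. Applying (2.1) to it at level $1-\alpha$ gives $P_{\theta_0}[\underline q_\alpha(X)>\theta_0]\le1-\alpha$. ∎

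**Remark 2.3.** Identity (2.4) is an integrated form of the Margulis–Russo formula [16, 23] for monotone events. The new observation is that its terms are the unnormalized extreme GFDs. For discrete data, a valid lower limit is obtained by applying (2.1) to the reflected model.

The theorem has a consequence for ordinary posteriors.

**Corollary 2.4.** *Under Assumption 2.1, suppose that $-d_\theta F_i(t,\theta)=v_i(t,\theta)f_i(t,\theta)\,d\theta$. Let $\pi>0$ be a prior density with proper posterior such that $v_i(t,\theta)/\pi(\theta)$ is non-increasing in $\theta$ for all $i$ and $t$. Then the $(1-\alpha)$-th posterior quantile, replaced by $\theta_+$ when all the $N_i$ vanish, is an upper confidence limit of level at least $1-\alpha$ for every $n$.*

*Proof.* Each $Q_i$ has a non-increasing density with respect to the posterior, and so is stochastically smaller. The limit is therefore almost surely at least $\overline q_\alpha$. ∎

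Stochastic monotonicity suffices for Fisher's argument with one observation. It cannot replace MLR here, as the following result shows. Its proof is in Appendix B.

**Proposition 2.5.** *For any $\alpha,\gamma\in(0,1)$ there is a family of smooth positive densities on $\mathbb R$, with $F(t,\cdot)$ strictly decreasing from $1$ to $0$ on $\Theta=\mathbb R$, for which two iid observations give $P_0[\overline q_\alpha(X)\le0]>\gamma$.*

### 2.1 Examples

**(A) Binary data.** Let $P_\theta(X_i=1)=p_i(\theta)$, with each $p_i$ continuous and increasing from $0$ to $1$. Such models occur in dose response, item response and group testing. Only failures contribute to the upper limit, each through the prior $dp_i(\theta)$. If $p_i(\theta)=\theta$ and there are $s<n$ successes, each contributing $Q_i$ is $\mathrm{Beta}(s+1,n-s)$. We recover the Clopper–Pearson limit [3].

**(B) Combining studies.** The sample correlation coefficient and the noncentral $t$ statistic have MLR [14]. Theorem 2.2 therefore gives valid limits for a common correlation or standardized effect from studies of unequal sizes.

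**(C) Incomplete observations.** Grouping into finitely many intervals and censoring at fixed times preserve MLR, as is seen by integrating Assumption 2.1(a). The scheme may differ between observations.

**(D) A non-regular model.** For $U(\theta,\theta^2)$ with $\theta>1$, both parts of Theorem 2.2 apply, and
$$
N_i(x,d\theta)=\frac{(2\theta-1)x_i-\theta^2}{(\theta^2-\theta)^{n+1}}\,d\theta,\qquad \sqrt{x_{(n)}}<\theta<x_{(1)}.
$$
This is affine in $x_i$, so the two extreme observations determine the envelope. Coverage in such models was left open in [21]. Martin and Lin [17], who give an exact inferential model, note the lack of finite sample fiducial results for this example.

## 3 Self-Consistent Data Generating Equation

We now ask whether some choice inside the envelope is exact. Let $X$ be a continuous $d$-dimensional vector. It may be the sample itself or a vector of statistics, and its coordinates may be dependent.

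A smooth increasing statistic $S$, used as a coordinate of the transformed data, contributes $\sum_i\partial_iS(x)\,v_i(x_i,\theta)$ to the Jacobian. It thus selects the weights $w=\nabla S(x)$ in (1.1). If the other coordinates do not move with $\theta$, this is the whole Jacobian, and we are in the exact case of [21, Section 2]. Taking $S$ to be the maximum likelihood estimator gives the default prior of Fraser, Reid, Marras and Yi [11].

We take $S$ to be the confidence limit itself. That is, we seek a function $q$ such that
$$
q(x)=\text{the }(1-\alpha)\text{-th quantile of }Q_{\nabla q(x)}(\cdot\mid x). \tag{3.1}
$$
Only the direction of $\nabla q$ matters, so (3.1) can be stated without assuming that $q$ is differentiable.

Call a $\Theta$-valued statistic $q$ a *monotone limit* if it is continuous, is non-decreasing in every coordinate, and satisfies, for each $\theta_0$,
$$
\lim_{\theta\downarrow\theta_-}P_\theta[q(X)\le\theta_0]=1,\qquad \lim_{\theta\uparrow\theta_+}P_\theta[q(X)\le\theta_0]=0.
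$$
The boundary of $\{q\le\theta_0\}$ is then a Lipschitz hypersurface. It has an outer normal $w(x)\ge0$ at almost every point with respect to surface measure. We call $q$ **self-consistent at level $\alpha$** if, for every $\theta_0$,
$$
Q_{w(x)}\big((\theta_0,\theta_+)\mid x\big)=\alpha\quad\text{for almost every }x\in\partial\{q\le\theta_0\}. \tag{3.2}
$$
For a $C^1$ function with non-vanishing gradient, this is (3.1).

### 3.1 Main Results

The assumptions are stated in Appendix A and the proofs are in Appendix B. Assumption A.1 requires smoothness, MLR in each coordinate, and that at each end of $\Theta$ the data escape to the corresponding end of the sample space.

The first result expresses the non-coverage of any monotone limit as an average of fiducial probabilities. It takes the place of an asymptotic expansion.

**Theorem 3.1.** *Under Assumption A.1, for every monotone limit $q$ and every $\theta_0$, there is a probability measure $\kappa$ on $\partial\{q\le\theta_0\}$, given in (B.2), such that*
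$$
P_{\theta_0}[q(X)\le\theta_0]=\int Q_{w(x)}\big((\theta_0,\theta_+)\mid x\big)\,\kappa(dx).
$$

Self-consistency therefore implies exactness. The main result is that the self-consistency equation can always be solved, in exactly one way.

**Theorem 3.2.** *Under Assumption A.1 the following hold.*

*(i) For each $\alpha\in(0,1)$ there is exactly one monotone limit $q^*_\alpha$ that is self-consistent at level $\alpha$.*

*(ii) $P_\theta[q^*_\alpha(X)\le\theta]=\alpha$ for all $\theta$ and $\alpha$.*

*(iii) $\underline q_\alpha(x)\le q^*_\alpha(x)\le\overline q_\alpha(x)$ for every $x$.*

*(iv) For each $x$, the numbers $q^*_\alpha(x)$ are the $(1-\alpha)$-th quantiles of a single probability distribution $Q^*(\cdot\mid x)$ on $\Theta$. Under $P_\theta$, the variable $Q^*((\theta,\theta_+)\mid X)$ is uniform on $(0,1)$.*

**Remark 3.3.** If the $Q_i$ all agree, (iii) shows that $Q^*$ is their common value. This recovers Fisher's distribution for $d=1$ and the flat prior posterior for location models. In general, every quantile of $Q^*$ is the corresponding quantile of some $Q_w$. The weights may depend on the level and on the whole sample. We do not claim that one transformation serves all levels.

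Finally, the finite sample guarantees cost nothing to first order. Let $z_\alpha$ be the $(1-\alpha)$-th standard normal quantile and $I_{\theta_0}$ the Fisher information.

**Theorem 3.4.** *For an iid sample satisfying Assumption A.2 with exponent $r\ge2$,*
$$
\overline q_\alpha-\underline q_\alpha=o_P(n^{-1+1/r}),\qquad
\overline q_\alpha=\hat\theta_n+\frac{z_\alpha}{\sqrt{nI_{\theta_0}}}+o_P(n^{-1/2}),
$$
*where $\hat\theta_n$ is the consistent root of the likelihood equation. If the function $M$ in Assumption A.2 is bounded, the width of the envelope is $O_P(n^{-1})$.*

When both assumptions hold, the quantile of every GFD (1.1) lies within this distance of the exact limit $q_\alpha^*$, uniformly over transformations.

## 4 Recipe For Creating Valid and Exact Fiducial Limits

(a) *Remove nuisance parameters by invariance, and choose coordinates in which the model has MLR.*

(b) *Compute the posteriors under the priors $v_i(x_i,\cdot)$. The largest upper limit and the smallest lower limit form a valid interval.*

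(c) *To compare the exact limit $q^*_\alpha(x)$ with a value $\theta_0$, solve the differential equation $\dot x=K(x)$, starting from the observed data, where*
$$
K_i(x)=(1-\alpha)N_i\big(x,(\theta_0,\theta_+)\big)-\alpha N_i\big(x,(\theta_-,\theta_0]\big). \tag{4.1}
$$

The proof of Theorem 3.2 shows that, outside a null set, $q_\alpha^*(x)\le\theta_0$ exactly when the solution stays bounded above. The comparison is settled as soon as all the $K_i$ have the same strict sign. None of the steps requires the sampling distribution of a combined statistic.

**Basu's correlation model** [1]. For $m$ standard bivariate normal pairs with correlation $\rho$, the minimal sufficient statistic can be written as
$$V_1=(1+\rho)U_1,\qquad V_2=(1-\rho)U_2,$$
with $U_1,U_2$ independent $\chi^2_m/m$ variables. Take $X=(\log V_1,-\log V_2)$. Both coordinates have MLR, and
$$v_1=\frac1{1+\rho},\qquad v_2=\frac1{1-\rho}.$$
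We have $X_2\to\infty$ as $\rho\uparrow1$ and $X_1\to-\infty$ as $\rho\downarrow-1$. The density and its $x$-derivatives vanish faster than any power at $\rho=\pm1$, locally uniformly in $x$. Hence Assumption A.1 holds.

Since $v_2/v_1$ increases, *the prior $1/(1-\rho)$ gives valid upper limits and the prior $1/(1+\rho)$ gives valid lower limits, for every $m\ge1$.* The exact distribution $Q^*$ lies between these two posteriors. So do both GFDs based on $(V_1,V_2)$ in [21].

**Unbalanced variance components.** Consider a normal mixed model with two variance components and positive residual degrees of freedom. Elimination of the fixed effects leaves independent sums of squares [8]
$$
S_k\sim\sigma^2(1+\lambda_k\theta)\chi^2_{r_k},\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_d.
$$
Here $\theta$ is the variance ratio and $\sigma^2$ is a nuisance parameter. Work on $\Theta=(-1/\lambda_d,\infty)$, and intersect the final interval with $[0,\infty)$ if desired. The invariants $X_k=\log(S_k/S_{k-1})$ have
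$$
v_k=\frac{\lambda_k-\lambda_{k-1}}{(1+\lambda_k\theta)(1+\lambda_{k-1}\theta)},\qquad
f(x,\theta)=C\prod_{k=0}^dp_k^{r_k/2},
$$
where the probabilities $p_k$ are proportional to $S_k/(1+\lambda_k\theta)$. Differentiation gives
$$
\partial_\theta\partial_{x_j}\log f=\frac{r_0+\dots+r_d}{2}\ \mathrm{Cov}_{k\sim p}\Big(1_{\{k\ge j\}},\ \frac{\lambda_k}{1+\lambda_k\theta}\Big)\ge0,
$$
because both arguments are non-decreasing in $k$. This is the MLR condition.

Next, $X_1\to\infty$ as $\theta\to\infty$, and $X_d\to-\infty$ as $\theta\downarrow-1/\lambda_d$. At these ends $fv_k$ is $O(\theta^{-3/2})$ and $O((1+\lambda_d\theta)^{-1/2})$ respectively, locally uniformly in $x$. Since $\nabla_x\log f$ is bounded, Assumption A.1 holds.

The ratios $v_k/v_{k+1}$ increase in $\theta$. Consequently the likelihood $f$ and the two priors
$$
\frac1{1+\lambda_1\theta}\qquad\text{and}\qquad\frac1{(1+\lambda_{d-1}\theta)(1+\lambda_d\theta)}
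$$
give valid upper and lower limits, respectively, for every such design and every $\sigma^2$.

## 5 Small Sample Illustration

Theorem 2.2 can be checked by hand for two binary observations with success probabilities $\theta$ and $\theta^2$. The table gives the fiducial probabilities of $(\theta,1)$.

| $x$ | $Q_1$ | $Q_2$ |
|---|---|---|
| $(0,0)$ | $(1-\theta)^2(1+\theta/2)$ | $(1-\theta)^2(1+2\theta)$ |
| $(0,1)$ | $1-\theta^3$ | omitted |
| $(1,0)$ | omitted | $1-\theta^3$ |

The sampling probability of $(0,0)$ is $(1-\theta)^2(1+\theta)$, strictly between the two entries in its row. Using $Q_1$ alone at this outcome would therefore be invalid.

At $\theta=(1-\alpha)^{1/3}$, the event $\overline q_\alpha\le\theta$ consists of all three listed outcomes and has probability $\alpha$. So (2.1) is attained.

## 6 Conclusion and Open questions

Under MLR, the disagreement among GFDs is large enough to contain an exact answer. In regular iid models it is also asymptotically negligible compared with the length of an interval. The outer limits of the envelope are explicit and valid, and self-consistency selects a unique exact distribution within it.

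The following questions remain open.

1. **Models without MLR.** Proposition 2.5 rules out a general envelope theorem. However, Steps 1 and 2 in the proof of Theorem 3.2 do not use MLR, and they still produce a region of probability exactly $\alpha$. When are these regions nested and efficient?
2. **General nuisance parameters.** We have only treated nuisance parameters that can be removed by invariance.
3. **Higher order comparisons.** How close is $Q^*$ to the optimal confidence distribution when one exists?

## A Assumptions

**Assumption A.1.** The sample space is a product of $d$ open intervals. After smooth increasing changes of the coordinates, which preserve the $Q_i$ and (3.2), we take it to be $\mathbb R^d$.

(a) $X=G(U,\theta)$. Each path $\theta\mapsto G(u,\theta)$ is $C^1$ and satisfies $\partial_\theta G_i=v_i(G_i,\theta)$. The functions $v_i(x_i,\theta)$ and the Lebesgue density $f(x,\theta)$ are positive and $C^1$.

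(b) For $\theta<\theta'$, the ratio $f(x,\theta')/f(x,\theta)$ is non-decreasing in each coordinate of $x$.

(c) For every $z\in\mathbb R^d$, $P_\theta(X\le z)\to0$ as $\theta\uparrow\theta_+$, and $P_\theta(X\ge z)\to0$ as $\theta\downarrow\theta_-$.

(d) For every $\theta_0$, the functions $N_i(x,(\theta_0,\theta_+))$ and $N_i(x,(\theta_-,\theta_0])$ are finite and $C^1$ in $x$.

**Assumption A.2.** The observations are iid with Lebesgue density $f(t,\theta)>0$ on a fixed interval. The function $F(t,\cdot)$ is $C^1$, and $v=-\partial_\theta F/f>0$. On some interval $I=[\theta_0-\delta,\theta_0+\delta]$, with expectations taken under $\theta_0$:

(a) $\log f$ is $C^2$ in $\theta$, and $E\sup_I|\partial_\theta^2\log f|<\infty$. The score at $\theta_0$ has mean zero and variance $I_{\theta_0}=-E\,\partial^2_\theta\log f(X_1,\theta_0)>0$.

(b) $\sup_I|\partial_\theta\log v(t,\theta)|\le M(t)$, where $EM(X_1)^r<\infty$ for some $r\ge2$.

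(c) $E|\log\{v(X_1,\theta_0)f(X_1,\theta_0)\}|<\infty$.

### A.1 Remarks

For independent observations, Assumption A.1(d) follows by dominated convergence from two conditions on each compact interval $C$. The functions $f_i$ and $\partial_tf_i$ should be bounded on $C\times\Theta$, and $\int\sup_{t\in C}|\partial_\theta f_i|\,d\theta$ should be finite.

For example, all of Assumption A.1 holds for the nonlinear regression $X_i=m_i(\theta)+\varepsilon_i$ with independent normal or logistic errors, when the $m_i$ are increasing $C^2$ diffeomorphisms of $\Theta$ onto $\mathbb R$.

Assumption A.2 holds with bounded $M$ if $f$ is smooth and positive on a compact interval and $\partial_t\partial_\theta\log f>0$. In that case $-\partial_\theta F$ is positive in the interior and has simple zeros at both endpoints.

## B Proofs

We first prove a continuous version of (2.4) and a comparison lemma. These give Theorem 3.1 and uniqueness. Existence then comes from a differential equation on the sample space. Assumption A.1 is in force through the proof of Theorem 3.2.

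A set $B\subset\mathbb R^d$ is *lower* if $y\le x\in B$ implies $y\in B$. For a lower set other than $\emptyset$ and $\mathbb R^d$, put
$$h(x)=\inf\{t:x-t\mathbf 1\in B\}.$$
This function is finite and non-decreasing, and $h(x+t\mathbf 1)=h(x)+t$. It is therefore Lipschitz. The interior, closure and boundary of $B$ are $\{h<0\}$, $\{h\le0\}$ and $\{h=0\}$.

The map $y\mapsto y-h(y)\mathbf 1$ parametrizes $\partial B$ by the hyperplane $H=\{y_d=0\}$. Let $\sigma$ be the image of Lebesgue measure on $H$. By Rademacher's theorem, $w=\nabla h\ge0$ exists $\sigma$-almost everywhere. The vector measure $w\,d\sigma$ is the outer unit normal times surface measure.

Since $h$ is continuous and $f>0$, two nested closed lower sets with the same probability are equal. We use this fact several times.

**Lemma B.1.** *For every lower set $B\neq\emptyset,\mathbb R^d$ and all $a<b$ in $\Theta$,*
$$
P_a(B)-P_b(B)=\int_{\partial B}\sum_iw_i(x)N_i(x,(a,b])\,\sigma(dx).
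$$

*Proof.* Differentiate $E\psi(G(U,\theta))$ for compactly supported smooth $\psi$. This gives the continuity equation $\partial_\theta f+\operatorname{div}(fv)=0$.

Let $\eta$ be smooth, even, compactly supported, equal to one on $[-1,1]$, and non-increasing on $[0,\infty)$. Put $\chi_R(x)=\prod_i\eta(x_i/R)$. The divergence theorem for Lipschitz domains gives
$$
-\frac d{d\theta}\int_B\chi_Rf\,dx=\int_{\partial B}\chi_Rf\,v\cdot w\,d\sigma-\int_Bf\,v\cdot\nabla\chi_R\,dx.
$$
Integrate over $[a,b]$. The paths $G_i(u,\cdot)$ are monotone and $\eta$ has total variation two. So the last term contributes, in absolute value, at most
$$
\sum_iE\int_a^b\big|\partial_\theta\,\eta(G_i(U,\theta)/R)\big|\,d\theta\le2\sum_iP\big(|G_i(U,a)|\vee|G_i(U,b)|>R\big).
$$
This tends to zero as $R\to\infty$. The other terms converge by monotone convergence. ∎

Write $P_\pm(B)=\lim_{\theta\to\theta_\pm}P_\theta(B)$. Call $B$ *separating* if $P_-(B)=1$ and $P_+(B)=0$.

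Fix $\alpha$ and $\theta_0$, and write (4.1) as $K=(1-\alpha)N^+-\alpha N^-$. Applying Lemma B.1 on both sides of $\theta_0$ gives
$$
P_{\theta_0}(B)=\alpha P_-(B)+(1-\alpha)P_+(B)+\int_{\partial B}w\cdot K\,d\sigma, \tag{B.1}
$$
with an absolutely convergent integral. Condition (3.2) says precisely that $w\cdot K=0$ almost everywhere.

**Proof of Theorem 3.1.** The set $B=\{q\le\theta_0\}$ is separating. By Lemma B.1, applied over all of $\Theta$,
$$
\kappa(dx)=\sum_iw_i(x)N_i(x,\Theta)\,\sigma(dx) \tag{B.2}
$$
has mass one. Applied over $(\theta_0,\theta_+)$, the lemma gives $P_{\theta_0}(B)=\int w\cdot N^+\,d\sigma$. This is the stated identity. ∎

**Lemma B.2.** *Let $B$ and $B'$ be closed separating lower sets. If $w\cdot K\le0$ almost everywhere on $\partial B$ and $w'\cdot K\ge0$ almost everywhere on $\partial B'$, then $B\subset B'$.*

*Proof.* Let $h,h'$ be the associated functions. For $y\in H$ put $k(y)=\nabla h(y)\cdot K(y-h(y)\mathbf 1)$, and define $k'$ in the same way from $h'$.

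The set $B\cap B'$ is separating and corresponds to $\max(h,h')$. The gradient of this maximum is $\nabla h$ almost everywhere on $H\cap\{h\ge h'\}$, and $\nabla h'$ almost everywhere on the rest of $H$. Subtracting (B.1) for $B\cap B'$ from (B.1) for $B$ gives
$$
P_{\theta_0}(B\setminus B')=\int_{H\cap\{h<h'\}}(k-k')\,dy\le0.
$$
Hence $B\cap B'=B$. ∎

We also use the Müller–Kamke comparison theorem [24, Appendix B]. Let $b$ be a $C^1$ vector field on $\mathbb R^d$ such that $b_i$ is non-decreasing in $x_k$ for $k\ne i$. If two $C^1$ curves satisfy $\dot y\le b(y)$, $\dot x\ge b(x)$ and $y(0)\le x(0)$, then $y(t)\le x(t)$ for all $t\ge0$ at which both are defined.

**Proof of Theorem 3.2.** In Steps 1–4, $\alpha$ and $\theta_0$ are fixed. Write $f_0=f(\cdot,\theta_0)$ and $P_0=P_{\theta_0}$.

**Step 1: a flow that expands probability.** For compactly supported smooth $\psi$, Assumption A.1(c) gives $E_\theta\psi(X)\to0$ at both ends of $\Theta$. Integrating the continuity equation against $\psi$ on each side of $\theta_0$ yields
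$$\operatorname{div}N^+=f_0,\qquad \operatorname{div}N^-=-f_0.$$
These hold pointwise by Assumption A.1(d). Thus $\operatorname{div}K=f_0$.

Let $\varphi_t$ be the local flow of the $C^1$ field $b=K/f_0$, which has the same oriented orbits as $K$. Let $\tau(x)\in(0,\infty]$ be its forward lifetime. Since $\operatorname{div}(f_0b)=f_0$, Liouville's formula gives
$$
f_0(\varphi_t(x))\det D\varphi_t(x)=e^tf_0(x). \tag{B.3}
$$
Define
$$
B_z=\{x:\varphi_t(x)\le z\text{ for }0\le t<\tau(x)\},\qquad
D_z=\{x:\varphi_t(x)\ge z\text{ for }0\le t<\tau(x)\}.
$$
These sets are closed, by continuous dependence on initial conditions. Put $B^*=\bigcup_{m\in\mathbb N}B_{m\mathbf 1}$ and $D^*=\bigcup_{m\in\mathbb N}D_{-m\mathbf 1}$. They consist of the points whose forward orbits are bounded above and below, respectively.

**Step 2: $P_0(B^*)=\alpha$.** Suppose that $x_i<z_i$ for all $i$ but $x\notin B_z$. The orbit of $x$ first meets the boundary of the orthant at a point $y$ of some face $\Gamma_i=\{y\le z,\ y_i=z_i\}$, and $b_i(y)\ge0$ there. Thus $x=\varphi_{-t}(y)$ for some $t>0$.

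On its domain in $\Gamma_i\times(0,\infty)$, the map $(y,t)\mapsto\varphi_{-t}(y)$ has absolute Jacobian $|b_i(y)|\det D\varphi_{-t}(y)$. The area formula and (B.3) give
$$
\begin{aligned}
P_0(\{x\le z\}\setminus B_z)
&\le\sum_i\int_{\Gamma_i}\int_0^\infty e^{-t}\max\{K_i(y),0\}\,dt\,dy\\
&\le(1-\alpha)\sum_i\int_{\Gamma_i}N_i^+(y)\,dy\\
&=(1-\alpha)P_0(X\le z).
\end{aligned}
$$
The last equality is Lemma B.1 for the orthant, together with Assumption A.1(c). Hence $P_0(B_z)\ge\alpha P_0(X\le z)$, and so $P_0(B^*)\ge\alpha$.

The same argument for upper orthants, using $-K_i\le\alpha N_i^-$, gives $P_0(D^*)\ge1-\alpha$.

Orbits starting in $C=B_z\cap D_{z'}$ are bounded, so they exist for all $t\ge0$. By (B.3), $e^tP_0(C)=P_0(\varphi_t(C))\le1$ for all $t$, and so $P_0(C)=0$. Therefore
$$
P_0(B^*\cap D^*)=0\qquad\text{and}\qquad P_0(B^*)=\alpha. \tag{B.4}
$$

**Step 3: monotonicity.** We have
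$$
b_i(x)=\int_\Theta\big(1_{\{\theta>\theta_0\}}-\alpha\big)\,v_i(x_i,\theta)\,\frac{f(x,\theta)}{f(x,\theta_0)}\,d\theta.
$$
By Assumption A.1(b), the integrand is non-decreasing in $x_k$, $k\ne i$, on both sides of $\theta_0$. So the comparison theorem applies.

Let $y\le x\in B_z$. Then $\varphi_t(y)\le\varphi_t(x)\le z$ while both solutions exist. If $\tau(x)<\tau(y)$, these inequalities would confine $\varphi_t(x)$ to a compact set up to its finite lifetime, which is impossible. Hence $\tau(y)\le\tau(x)$ and $y\in B_z$. So $B_z$ and $B^*$ are lower sets.

Comparison with a constant curve also gives
$$
\{K\le0\}\subset B^*,\qquad\{K\ge0\}\subset D^*. \tag{B.5}
$$

**Step 4: the boundary equation.** The set $B^*$ is invariant under the local flow in both time directions. So is its boundary. Differentiating $h(\varphi_t(x))=0$ at $t=0$ shows that $w\cdot K=0$ almost everywhere on $\partial B^*$.

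Each $B_z$ is nonempty, closed and forward invariant. The same differentiation, now one sided, gives $w\cdot K\le0$ on $\partial B_z$. Also $P_+(B_z)=0$. By (B.1),
$$P_0(B_z)\le\alpha P_-(B_z)\le\alpha P_-(B^*).$$
Taking $z=m\mathbf 1$ with $m\to\infty$ and using (B.4), we get $P_-(B^*)=1$. Then (B.1) for $B^*$ forces $P_+(B^*)=0$.

Let $B(\alpha,\theta_0)$ be the closure of $B^*$. It is a closed separating lower set of $P_0$-probability $\alpha$, with $w\cdot K=0$ on its boundary. By Lemma B.2 it is the only such set.

**Step 5: nesting.** Let $\alpha\le\alpha'$ and $\theta\le\theta'$, with at least one inequality strict. Denote the corresponding fields by $K,K'$, the sets by $B,B'$, and their functions by $h,h'$. Since
$$K_i(x)=N_i(x,(\theta,\theta_+))-\alpha N_i(x,\Theta),$$
we have $K_i'<K_i$ everywhere. As $w\ge0$, it follows that $w\cdot K'\le0$ on $\partial B$. Lemma B.2 gives $B\subset B'$, that is, $h'\le h$.

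Suppose that $x\in\partial B\cap\partial B'$. Each boundary is invariant under its own flow, and $h,h'$ are Lipschitz. Therefore $h(x+tK(x))=o(t)$ and $h'(x+tK'(x))=o(t)$ as $t\downarrow0$. But $K'(x)\le K(x)-\epsilon\mathbf 1$ for some $\epsilon>0$, so
$$h'(x+tK'(x))\le h(x+tK(x))-\epsilon t.$$
This is a contradiction. We conclude that
$$
B(\alpha,\theta)\subset\operatorname{int}B(\alpha',\theta'). \tag{B.6}
$$

**Step 6: the distribution.** Define $q^*_\alpha(x)=\inf\{\theta:x\in B(\alpha,\theta)\}$.

At $\theta=\overline q_\alpha(x)$ we have $K(x)\le0$, so $x\in B(\alpha,\theta)$ by (B.5). If $\theta<\underline q_\alpha(x)$, all coordinates of $K$ are positive on a neighborhood of $x$. By (B.4) and (B.5), that neighborhood misses the interior of $B^*$, and so $x\notin B(\alpha,\theta)$. This proves (iii), and shows that $q_\alpha^*$ takes values in $\Theta$.

The closed lower set $\bigcap_{\theta'>\theta}B(\alpha,\theta')$ contains $B(\alpha,\theta)$. Its $P_\theta$-probability is $\alpha$, since $P_{\theta'}\to P_\theta$ in total variation by Scheffé's lemma. The two sets therefore coincide, and
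$$\{q_\alpha^*\le\theta\}=B(\alpha,\theta).$$
This proves (ii). These sets are closed, and the sets $\{q_\alpha^*<\theta\}$ are open by (B.6), so $q^*_\alpha$ is continuous. Step 4 now shows that it is a self-consistent monotone limit. Any other such limit has the same sublevel sets, by Lemma B.2. This proves (i).

Finally, put $p(x,\theta)=\inf\{\alpha:x\in B(\alpha,\theta)\}$, with $\inf\emptyset=1$. Equality of probabilities gives $\bigcap_{\alpha'>\alpha}B(\alpha',\theta)=B(\alpha,\theta)$. Hence
$$p(x,\theta)\le\alpha\iff q_\alpha^*(x)\le\theta.$$
It follows that $p(x,\cdot)$ is non-increasing and right continuous, with limits $1$ and $0$ at the ends of $\Theta$. It is the upper tail function of a probability distribution with quantiles $q_\alpha^*(x)$. By (ii), $p(X,\theta)$ is uniform under $P_\theta$. This proves (iv). ∎

**Proof of Theorem 3.4.** Let $L$ be the likelihood and put $M_n=\max_iM(X_i)$, so that $M_n=o_P(n^{1/r})$. All random inequalities below hold with probability tending to one. By the uniform law of large numbers, we may shrink $\delta$ so that $(\log L)''\le-cn$ on $I$, with $c=I_{\theta_0}/2$.

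*The mass outside $I$.* Fix an interior point $t$ of the sample space. Choose $\epsilon>0$ with $3\epsilon<|F(t,\theta_0\pm\delta)-F(t,\theta_0)|$. Let $E_i$ be the event that the empirical distribution function of $X_{-i}$ at $t$ is within $2\epsilon$ of $F(t,\theta_0)$.

The law of large numbers gives $P_{\theta_0}(\bigcap_iE_i)\to1$. Hoeffding's inequality gives $P_\theta(E_i)\le e^{-2(n-1)\epsilon^2}$ for $\theta\notin I$. Since $-d_\theta F(X_i,\theta)$ has mass at most one,
$$
E_{\theta_0}\left[1_{E_i}\frac{N_i(X,I^c)}{\prod_{k\ne i}f(X_k,\theta_0)}\right]\le e^{-2(n-1)\epsilon^2}.
$$
By Markov's inequality and a union bound, all $n$ of these ratios are at most $e^{-n\epsilon^2}$.

On $|\theta-\theta_0|\le1/n$, both $L(\theta)/L(\theta_0)$ and $v(X_i,\theta)/v(X_i,\theta_0)$ tend to one in probability, uniformly in $\theta$ and $i$. Hence
$$
\frac{N_i(X,I)}{\prod_{k\ne i}f(X_k,\theta_0)}\ge\frac{v(X_i,\theta_0)f(X_i,\theta_0)}n.
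$$
By Assumption A.2(c), the right side is $e^{-o_P(n)}$ uniformly in $i$. Consequently $\max_iQ_i(I^c\mid X)\le1/n$.

*The distributions on $I$.* Let $\Pi$ have density proportional to $L1_I$, and let $\xi_\beta$ be its $(1-\beta)$-th quantile. Put $s=M_n/(cn)$. On $I\cap(I+s)$,
$$
\partial_\theta\log\frac{L(\theta)v(X_i,\theta)}{L(\theta-s)}\le-cns+M_n=0.
$$
So $Q_i$, conditioned on $I$, is smaller in likelihood ratio order than $\Pi$ shifted by $s$. In the same way it is larger than $\Pi$ shifted by $-s$. Therefore, for all $i$,
$$
\xi_{\alpha+1/n}-s\le q_{i,\alpha}\le\xi_{\alpha-1/n}+s. \tag{B.7}
$$

Under $\Pi$, the density of $\sqrt{nI_{\theta_0}}(\theta-\hat\theta_n)$ converges in probability to the standard normal density, locally uniformly and in $L_1$. This follows from Taylor's formula, with domination supplied by $(\log L)''\le-cn$. Hence
$$\xi_\alpha=\hat\theta_n+\frac{z_\alpha}{\sqrt{nI_{\theta_0}}}+o_P(n^{-1/2}),\qquad \xi_{\alpha-1/n}-\xi_{\alpha+1/n}=O_P(n^{-3/2}).$$
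Substitution in (B.7) completes the proof. ∎

**Proof of Proposition 2.5.** Let $U_1,U_2$ be independent standard normal variables with density $\phi$. For small $\epsilon>0$, let $\Lambda$ be the set of points within $\epsilon^2$ of the lattice $(\epsilon/4)\mathbb Z$. Choose a smooth increasing diffeomorphism $g$ of $\mathbb R$ that fixes the lattice and satisfies $P(g(U_1)\notin\Lambda)\le\epsilon$. Then $|g(u)-u|\le\epsilon/4$.

Let $s$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le s'\le2$. Put
$$X_i=G(U_i,\theta),\qquad G(u,\theta)=\theta+u+s(\theta/\epsilon)\{g(u)-u\}.$$
Since $\partial_uG>0$ and $\partial_\theta G\ge1/2$, this family has the stated smoothness and monotonicity.

Take $\theta_0=0$. Then $X=(U_1,U_2)$, and
$$N_i^-(x)=\int_{-\infty}^0\phi(x_1-\theta)\phi(x_2-\theta)\,d\theta$$
is positive and does not depend on $\epsilon$. It suffices to show that $N_i^+(X)\to0$ in probability as $\epsilon\downarrow0$.

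First,
$$\int_{\mathbb R^2}N_i(x,(0,\epsilon])\,dx=E[G(U_i,\epsilon)-G(U_i,0)]\le2\epsilon.$$
As $X$ has a fixed bounded density, this part tends to zero in probability.

For $\theta\ge\epsilon$ the model is a location family. Hence $N_i(x,(\epsilon,\infty))\le k(x_1-x_2)$, where $k$ is the density of $g(U_1)-g(U_2)$. This density has mass at most $2\epsilon$ outside $\Lambda-\Lambda$, which is a periodic set occupying a fraction $16\epsilon$ of the line. Since $X_1-X_2$ is $N(0,2)$, it follows that $k(X_1-X_2)\to0$ in probability.

Thus $\max_iQ_i((0,\infty)\mid X)\to0$ in probability, and $P_0[\overline q_\alpha(X)\le0]\to1$. ∎

The results from real analysis used above (Rademacher's theorem, the area formula and the divergence theorem for Lipschitz domains) can be found in [5].
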